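\documentclass[final,twocolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust blind methods using shift-invariant norms:\\ an $L^{2/3}$ antenna threshold for Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the order of a SIMO channel is over-estimated, the blind subspace method returns a whole space of candidates, from which one may select the candidate of least $\ell_1$ norm. For real i.i.d.\ Gaussian taps, no noise and one superfluous tap, Kammoun showed that this succeeds with high probability if the number $M$ of antennas is much larger than the channel order $L$. We determine how much can be gained by changing the norm, in the same noiseless Gaussian model. Let $L'$ be the assumed order. If $M=o(L'^{2/3})$, then for every shift-invariant norm the probability of success, averaged over $L'/2<L<L'$, tends to zero. Conversely, we construct a shift-invariant norm that fails with probability $O(L'^{2/3}/M)$ at each order $L\le L'$. Norms that are invariant under all permutations of the taps, such as $\ell_1$, need $M$ of order $L$ as soon as there are two superfluous taps.
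\end{abstract}

\section{Introduction}
Blind subspace methods recover a single-input multiple-output (SIMO) channel from the second order statistics of its output \cite{moulines}. They need the channel order $L$. If they are run with a larger order $L'$, every convolution of the channel with a scalar filter of order $L'-L$ solves the subspace equations \cite{karim}. One remedy is to keep the solution that minimizes a penalty, chosen without knowledge of $L$. Sparsity penalties were used for blind identification in \cite{bey}, and a different remedy, based on normalizing the first tap, was proposed in \cite{ayadi}.

The closest work to ours is that of Kammoun \cite{kammoun}. It characterizes the channels recovered by the $\ell_1$ norm and gives a condition for local optimality under the $\ell_p$ quasi-norms, $p<1$. For Gaussian taps and $L'=L+1$, it also bounds from below the probability that the $\ell_1$ norm succeeds. With $M$ antennas, this bound tends to one when $M/L\to\infty$. So many antennas are rarely available, and it is natural to ask whether a better convex penalty would need fewer.

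Optimization over classes of convex penalties has been studied for linear regression \cite{celentano} and for low-dimensional recovery from linear measurements \cite{traonmilin}. Those results do not apply here, because the directions in which the solution is ambiguous are delayed copies of the unknown itself. We know of no earlier bound for blind identification that holds for a general class of norms.

In this work, we answer the question for shift-invariant norms, that is, norms which do not change when the impulse response is delayed. This is a natural requirement, since a blind receiver observes neither the scale of the channel nor its absolute delay. For noiseless real i.i.d.\ Gaussian channels, we prove the following.
\begin{itemize}
\item No shift-invariant norm succeeds on a fixed fraction of the orders $L'/2<L<L'$, with a fixed probability, unless $M$ is at least of order $L'^{2/3}$.
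\item An explicit shift-invariant norm attains this rate at every order $L\le L'$.
\item If the norm ignores the ordering of the taps and $L'\ge L+2$, then order $L$ antennas are necessary. The sum of the Euclidean norms of the taps attains this rate.
\end{itemize}
Thus the linear requirement in \cite{kammoun} is imposed by permutation symmetry. Without that symmetry, the best exponent for a shift-invariant norm is exactly $2/3$.

Section \ref{sec:model} describes the model. Section \ref{sec:cond} gives deterministic identifiability conditions and introduces the new norm. Section \ref{sec:prob} contains the main theorems, whose proofs are completed in the appendices.

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\section{System model and blind subspace methods}
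\label{sec:model}
A receiver with $M\ge2$ antennas observes
$$
y_k=\sum_{l=0}^{L}h_l s_{k-l},\qquad h_l\in\R^M,\quad L\ge1 .
$$
We regard $h=(h_0,\dots,h_L)$ as a sequence of taps, extended by zero, and we denote the delay by $(Zf)_k=f_{k-1}$. As in \cite{kammoun}, we assume the following.

{\bf A.1} The symbols are i.i.d.\ with zero mean and unit variance. The covariance of a sufficiently long window of outputs is known exactly.

{\bf A.2} The entries of $h_0,\dots,h_L$ are independent standard real Gaussian variables.

The variance in A.2 is immaterial, since norms are homogeneous. Almost surely the subchannels have no common zero. The solutions of the subspace equations with assumed order $L'=L+\delta$ then form the span of $h,Zh,\dots,Z^\delta h$ \cite{karim}. Let $F$ be a norm on $(\R^M)^{L'+1}$. Fixing the first tap as in \cite{kammoun}, we consider
\begin{equation}
\underset{g\in\R^\delta}{\text{minimize}}\quad F\Big(h+\sum_{k=1}^{\delta}g_kZ^kh\Big).
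\tag{$P_F$}\label{PF}
\end{equation}
We call $h$ \emph{identifiable} if $g=0$ is a minimizer, and we write $\mathcal P_L(F)$ for the probability of this event. Our negative results apply to this weak notion. Our positive results give a unique minimizer. The norm may depend on $M$ and $L'$, but not on $L$ or on the data.

The norm $F$ is \emph{shift-invariant} if $F(Zf)=F(f)$ whenever $f_{L'}=0$. It is \emph{permutation-invariant} if it is unchanged by every permutation of the $L'+1$ taps. The second property implies the first. The $\ell_q$ norms with $q\ge1$, the mixed norms over taps, the sorted $\ell_1$ norms and the nuclear norm of the matrix of taps are permutation-invariant. The total variation of the zero-extended response and the $L^q$ norms of the frequency response are shift-invariant.

Finally, for a finitely supported sequence $g=(g_k)_{k\ge1}$, put
$$
(Bg)_j=\sum_{k\ge j}g_kh_{L+j-k},\qquad j\ge1 .
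$$
This is tap $L+j$ of the candidate in \eqref{PF}. If $h_L\neq0$, then $B$ is injective on such sequences.

\section{Channel Identifiability Conditions}
\label{sec:cond}
\subsection{Necessary and sufficient condition for an arbitrary norm}
Call $x$ a \emph{dual vector} if $\ip{x}{f}\le F(f)$ for all $f$. The following standard optimality condition underlies the $\ell_1$ criterion of \cite{kammoun}.

\begin{lemma}\label{lem:cert}
The channel $h$ is identifiable if and only if some dual vector $x$ satisfies $\ip{x}{h}=F(h)$ and $\ip{x}{Z^kh}=0$ for $1\le k\le\delta$.
\end{lemma}
\begin{proof}
Such an $x$ bounds the objective from below by $F(h)$. Conversely, if $h$ is identifiable, the linear form $th+\sum_k g_kZ^kh\mapsto tF(h)$ is dominated by $F$. The Hahn--Banach theorem extends it to a dual vector.
\end{proof}

\subsection{A new norm and a sufficient condition}
Fix an integer $K\ge1$. Let $\mathcal X_K$ be the set of positive semidefinite matrices $(X_{ik})_{0\le i,k\le K}$ such that
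$$
X_{00}\le K^2,\qquad \sum_{k=1}^jX_{kk}\le \frac{Kj}{16}\quad(1\le j\le K).
$$
For a finitely supported sequence $f$, define
\begin{align}
Q_l(f)&=\max_{X\in\mathcal X_K}\Big(\sum_{i,k=0}^KX_{ik}\ip{f_{l+i}}{f_{l+k}}\Big)^{1/2},\notag\\
F_K(f)&=\sum_k|f_k|+\max_{l\in\mathbb Z}\Big\{\sum_{k\le l}|f_k|+Q_l(f)\Big\}.\label{FK}
\end{align}
Each $Q_l$ is a maximum of seminorms, so $F_K$ is a shift-invariant norm. On $(\R^M)^{L'+1}$, it can be evaluated by solving $L'+K+1$ semidefinite programs of size $K+1$.

The index $l$ acts as a guess of the position of the last tap. The term $Q_l$ then puts a heavy penalty on later taps that are parallel to $f_l$. The first superfluous tap of a candidate in \eqref{PF} contains just such a component, $g_1h_L$, whereas independent Gaussian taps are nearly orthogonal.

To state the condition, let $u_l=h_l/|h_l|$, let $w_l=2$ for $l<L$ and $w_L=K+2$, and put
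\begin{align}
q_k&=\sum_{l=0}^Lw_l\ip{u_l}{h_{l-k}},\qquad \beta_k=-\frac{q_k}{|h_L|},\label{q}\\
r_k&=q_k1_{\{k>K\}}+\sum_{1\le j\le\min(k-1,K)}\beta_j\ip{u_L}{h_{L+j-k}}\label{r}
\end{align}
for $k\ge1$. Both $q$ and $\beta$ vanish for $k>L$, so $r_k=0$ for $k>2L$.

\begin{lemma}\label{lem:suff}
Suppose that $h_0,\dots,h_L$ are nonzero and that
\begin{itemize}
\item[(a)] for $f=h$, the maximum in \eqref{FK} is attained at $l=L$;
\item[(b)] $\sum_{k=1}^j\beta_k^2\le Kj/16$ for $1\le j\le K$;
\item[(c)] $|\ip rg|\le\frac12\sum_j|(Bg)_j|$ for every finitely supported $g$.
\end{itemize}
Then $g=0$ is the unique solution of \eqref{PF} with $F=F_K$, for every $L'\ge L$.
\end{lemma}
\begin{proof}
By (b), the matrix $yy^T$ with $y=(K,\beta_1,\dots,\beta_K)^T$ lies in $\mathcal X_K$. Using this matrix and $l=L$ in \eqref{FK} gives, for every $f$,
$$
F_K(f)\ge\sum_{l=0}^Lw_l\ip{u_l}{f_l}+\sum_{j=1}^K\beta_j\ip{u_L}{f_{L+j}}+\sum_{j\ge1}|f_{L+j}|.
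$$
By (a), equality holds at $f=h$. Now take $f=h+\sum_kg_kZ^kh$. For $k\le K$, the term $\beta_k\ip{u_L}{h_L}$ cancels $q_k$ in the coefficient of $g_k$. Hence
$$
F_K(f)-F_K(h)\ge\ip rg+\sum_j|(Bg)_j|\ge\tfrac12\sum_j|(Bg)_j|,
$$
which is positive for $g\ne0$.
\end{proof}

\section{Probabilistic Analysis}
\label{sec:prob}
Assumptions A.1 and A.2 are in force from now on. We begin with the limits that no norm in the two classes can exceed.

\begin{theorem}\label{th:lower}
Let $F$ be a norm on $(\R^M)^{L'+1}$, where $L'\ge3$.
\begin{itemize}
\item[(i)] If $F$ is shift-invariant, the mean of $\mathcal P_L(F)$ over the integers $L'/2<L<L'$ is at most
$$
C\Big(\frac{M}{L'^{2/3}}\Big)^{1/12}.
$$
\item[(ii)] If $F$ is permutation-invariant, then for each $1\le L\le L'-2$,
$$
\mathcal P_L(F)\le C\Big(\frac ML\Big)^{1/16}.
$$
\end{itemize}
\end{theorem}

The range of orders in (i) is the range $L>L'-L\ge1$ of \cite[Theorem 1]{kammoun}. We have not optimized the exponents $1/12$ and $1/16$. The ratios to which they apply are sharp, by the next result.

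\begin{theorem}\label{th:upper}
\begin{itemize}
\item[(i)] Let $1\le L\le K^3$. With probability at least $1-CK^2/M$, the point $g=0$ is the unique solution of \eqref{PF} with $F=F_K$, simultaneously for all $L'\ge L$.
\item[(ii)] For $F(f)=\sum_k|f_k|$ and any $L\ge1$, the same conclusion holds with probability at least $1-CL/M$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Taking $K=\lceil L'^{1/3}\rceil$ in Theorem \ref{th:upper} gives the thresholds.

\begin{corollary}
Fix $0<\eta<1$. Consider the least $M$ for which a single norm satisfies $\mathcal P_L(F)\ge\eta$ for all $L'/2<L<L'$. As $L'\to\infty$, this number is $\Theta(L'^{2/3})$ among shift-invariant norms and $\Theta(L')$ among permutation-invariant norms. The constants depend only on $\eta$.
\end{corollary}

Theorem \ref{th:lower} comes from an inequality for a single order. Let $m_L=\E F(h)$ for a channel of order $L$, and put
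$$
\Delta_L=\frac{m_{L+2}-m_{L-1}}{m_L}.
$$
The inequality says that a norm can identify channels of order $L$ only if its mean grows quickly enough at $L$.

\begin{proposition}\label{prop}
Let $F$ be shift-invariant and let $1\le L\le L'-2$. Then
\begin{equation}\label{single}
\mathcal P_L(F)^9\le C\Big(M^{3/4}L^{1/2}\Delta_L+\sqrt{M\Delta_L}+L^{-1/2}\Big).
\end{equation}
If $F$ is permutation-invariant, then $\mathcal P_L(F)^8\le C\sqrt{M/L}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Part (ii) is contained in the proposition. For (i), Jensen's inequality shows that $m_L$ is nondecreasing. Shift invariance and the triangle inequality give $m_{a+b+1}\le m_a+m_b$. Hence $m_L\ge m_{L'}/2$ for $L>L'/2$, and telescoping gives
$$
\sum_{L'/2<L\le L'-2}\Delta_L\le6 .
$$
The order $L=L'-1$ contributes at most $C/L'$ to the mean of $\mathcal P_L(F)^9$. Average \eqref{single} over the other orders and apply Jensen's inequality. The ninth power of the mean of $\mathcal P_L(F)$ is then at most $CM^{3/4}L'^{-1/2}$.
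\end{proof}

{\bf Interpretation.} The parameter $K$ balances two risks, which appear separately in Appendix \ref{app:upper}. The extra weight $K|h_L|$ fluctuates by about $K$, while one tap contributes about $\sqrt M$. So the maximum in \eqref{FK} locates the last tap when $K^2\ll M$. On the other hand, $Q_L$ can cancel the correlations $q_k$, which have size about $\sqrt L$, when $L\ll KM$. Both conditions can be met when $L\ll M^{3/2}$. Theorem \ref{th:lower} shows that no other shift-invariant norm strikes a better balance, up to constants.

{\bf Remarks.} Some invariance is needed in Theorem \ref{th:lower}. For fixed $M$ and $L'$, the norm $\sum_kw^k|f_k|$ succeeds with probability tending to one as $w\to\infty$, because $B$ is injective.

Two superfluous taps are needed in \eqref{single}. The shift-invariant seminorm $F_*(f)=|\sum_k\mathrm i^kf_k|$, where $\mathrm i^2=-1$, satisfies $F_*(h+gZh)=\sqrt{1+g^2}\,F_*(h)$. For $\delta=1$, the norm $\max\{F_*(f),\epsilon|f|\}$ therefore succeeds with probability tending to one as $\epsilon\to0$.

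Our lower bounds concern norms. They make no assertion about nonconvex or non-homogeneous penalties.

\appendices
\section{Proof of Proposition \ref{prop}}
\label{app:lower}
We first show that an optimality certificate carries little weight near the two ends of the channel. We then find three nearby identifiable channels, related by a causal filter and by a rotation that imitates an all-pass filter. Their certificates contradict convexity unless \eqref{single} holds.

\subsection{Preliminaries}
Put $\rho=\mathcal P_L(F)$, which we may assume positive, and $N=M(L+1)$. Normalize $m_L=1$ and write $\Delta=\Delta_L$. Since $m_{L+2}\le m_L+m_1$, we have $\Delta\le1$.

Let $V$ be the space of sequences supported on the taps $0,\dots,L$. Let $P_0$ and $P$ be the projections on tap $0$ and tap $L$. On $V$, write $Z=S+R$, where $S:V\to V$ is the truncated delay and $Rh$ has the single nonzero tap $(Rh)_{L+1}=h_L$. The operator $W=S^T-S$ is antisymmetric, and
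\begin{equation}\label{SW}
\|W\|\le2,\qquad SW=I-P_0-S^2 .
\end{equation}
We use three facts about the standard Gaussian vector $h\in V$ and linear maps $T:V\to V$.

(G1) $\E F(Th)\le\|T\|$. Indeed, a contraction is a convex combination of orthogonal maps.

(G2) If $\|T-I\|\le1/2$, the total variation distance between the laws of $Th$ and $h$ is at most $C$ times the Frobenius norm of $T-I$. This follows from Pinsker's inequality and the formula for the relative entropy of two Gaussian laws.

(G3) $\PP(F(h)\le t\,\E F(h))\le Ct$ for $t>0$. This is Lata{\l}a's small ball inequality \cite{latala}, valid for any norm of a log-concave vector.

For each $f$, let $x(f)$ be the dual vector of least Euclidean norm with $\ip{x(f)}f=F(f)$. If $f\in V$ is identifiable, we also require $x(f)$ to be orthogonal to $Zf$ and $Z^2f$, as Lemma \ref{lem:cert} allows. The map $x$ is odd and Borel measurable. Any two dual vectors $x',x''$ satisfy
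\begin{equation}\label{star}
|\ip{x''-x'}{b}|\le F(f+b)+F(f-b)-\ip{x'+x''}{f}
\end{equation}
for all $f$ and $b$.

\subsection{The two ends of the channel}
The next proof uses the Gaussian rotation argument of Maurey and Pisier.

\begin{lemma}\label{lem:ends}
Let $a$ and $b$ be independent standard Gaussian vectors on disjoint sets of taps. Suppose that $\E F(a)\le1$ and $\E F(a+b)-\E F(a)\le\Delta$. Then
$$
\E|\ip{x(a)}b|\le C\sqrt\Delta,\qquad \E|F(a+b)-F(a)|\le C\sqrt\Delta .
$$
\end{lemma}
\begin{proof}
Let $a'$ be an independent copy of $a$, and put $a_t=a\cos t+a'\sin t$. Then $\E\ip{x(a_{t+\alpha})}{a_t}=\cos\alpha\,\E F(a)$. Applying \eqref{star} with $f=a_t$ gives
$$
\E|\ip{x(a_{t+\alpha})-x(a_t)}{b}|\le2\Delta+\alpha^2/2 .
$$
Take $\alpha=\pi/n$ with $n=\lceil\Delta^{-1/2}\rceil$, and add $n$ consecutive steps. Since $x(a_\pi)=-x(a)$, the first bound follows. The second follows because $F(a+b)-F(a)-\ip{x(a)}b$ is nonnegative and has mean at most $\Delta$.
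\end{proof}

Put $\lambda=c_0\rho/\sqrt M$. By (G2), we can choose the absolute constant $c_0\le1/2$ so that the laws of $h-\lambda Ph$ and $h+\lambda P_0h$ are within $\rho/100$ of the law of $h$. Define
$$
\kappa(h)=\frac{F(h+\lambda Rh)+F(h-\lambda Rh)-2F(h)}{\lambda}\ge0 .
$$

\begin{lemma}\label{lem:kink}
We have $\PP(\kappa(h)>\tau)\le\rho/50$ with
$$
\tau=CM^{1/4}\Delta\rho^{-3/2}.
$$
If $F$ is permutation-invariant, the same holds with $\tau=C/(L\rho)$, and moreover $\Delta\le3/(L+1)$.
\end{lemma}
\begin{proof}
Let $b=h-\lambda Ph$, so that $Rb=(1-\lambda)Rh$. By convexity, for every $s\ge\lambda$,
\begin{equation}\label{kb}
\kappa(b)\le\frac{F(b+sRh)+F(b-sRh)-2F(b)}{s}.
\end{equation}
Take $s=\sqrt{\lambda(2-\lambda)}$, and let $\gamma$ be an independent standard Gaussian tap. For either sign, the vector
$$
\big(h_0,\dots,h_{L-1},\,(1-\lambda)h_L+s\gamma,\,\pm(sh_L-(1-\lambda)\gamma)\big)
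$$
is standard Gaussian, and its conditional mean given $h$ is $b\pm sRh$. Jensen's inequality gives $\E F(b\pm sRh)\le m_{L+1}$ and also $\E F(b)\ge m_{L-1}$. Hence $\E\kappa(b)\le2\Delta/\sqrt\lambda$.

If $F$ is permutation-invariant, take $s=\lambda$ instead. Since
$$
b\pm\lambda Rh=(1-\lambda)h+\lambda(h-Ph\pm Rh),
$$
we have $\E F(b\pm\lambda Rh)\le1$. Averaging over the position of the tap that is shrunk gives $\E F(b)\ge1-\lambda/(L+1)$. Thus \eqref{kb} yields $\E\kappa(b)\le2/(L+1)$. Averaging over the position of a deleted tap shows that $m_k/(k+1)$ is nonincreasing, which gives the bound on $\Delta$.

In both cases, apply Markov's inequality to $\kappa(b)$ and replace the law of $b$ by that of $h$.
\end{proof}

To control Taylor remainders, let
$$
\Lambda(h)=\sum_U4^{-\operatorname{length}(U)}\Big(F(Uh)+\frac{|PUh|}{\sqrt M}\Big),
$$
where $U$ runs over all words in $S$ and $S^T$, including the empty word. There are $2^n$ words of length $n$, so (G1) gives $\E\Lambda(h)\le4$.

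Put $\sigma=\sqrt{M\Delta}/\rho^2$. Let $A\subset V$ be the set of identifiable channels for which $x=x(h)$ satisfies
\begin{gather}
F(h)\ge c\rho,\qquad\Lambda(h)\le C/\rho,\qquad\kappa(h)\le\tau,\label{good1}\\
|x_{L+1}|+|x_{L+2}|\le C\sqrt\Delta/\rho,\qquad\ip{x}{P_0h}\le C\sigma.\label{good2}
\end{gather}
We claim that $\PP(A)\ge0.9\rho$ for suitable absolute constants.

The conditions \eqref{good1} fail with total probability at most $4\rho/100$, by (G3), Markov's inequality and Lemma \ref{lem:kink}. For the first condition in \eqref{good2}, use Lemma \ref{lem:ends} with $a=h$ and with $b$ on the taps $L+1$ and $L+2$. The conditional mean of $|\ip xb|$ is $\sqrt{2/\pi}$ times the Euclidean norm of $(x_{L+1},x_{L+2})$. So this condition fails with probability at most $\rho/100$.

For the last condition, put $\phi(h)=|F(h)-F(h-P_0h)|$. Shift invariance gives $\E F(h-P_0h)=m_{L-1}$, so $\E\phi(h)\le C\sqrt\Delta$ by Lemma \ref{lem:ends}. Moreover,
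$$
\lambda\ip x{P_0h}\le F(h+\lambda P_0h)-F(h)\le\phi(h+\lambda P_0h)+\phi(h).
$$
The right side is at most $C\sqrt\Delta/\rho$ outside an event of probability $3\rho/100$. This proves the claim.

Let $h\in A$. Then $|h_{L-1}|+|h_L|\le C\sqrt M/\rho$, by the bound on $\Lambda$. The vector $Z^2h-S^2h$ has the taps $h_{L-1}$ and $h_L$ in positions $L+1$ and $L+2$, and no others. Since $x$ is orthogonal to $Zh$ and $Z^2h$, we obtain from \eqref{SW}, \eqref{good1} and \eqref{good2} that
\begin{equation}\label{onA}
\begin{gathered}
\ip x{Sh}=-\ip x{Rh},\qquad|\ip x{S^2h}|\le C\sigma,\\
\ip x{SWh}\ge c\rho-C\sigma .
\end{gathered}
\end{equation}

\subsection{Three identifiable channels}
Set
$$
J=\lceil10/\rho\rceil,\qquad\epsilon_0=\frac{c_1\rho^2}{\sqrt N},\qquad\theta_0=c_2\rho^4\epsilon_0 .
$$
Choose the absolute constant $c_1$ so small that $J\epsilon_0\le\lambda$ and that, for $0\le\epsilon\le J\epsilon_0$, the law of $e^{-\epsilon S}h$ is within $\rho/10$ of the law of $h$. This is possible by (G2). The constant $c_2\le1/11$ will be fixed below. Note that $J\theta_0\le\epsilon_0$.

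We use the argument of Poincar\'e's recurrence theorem. Let $A_1$ be the set of $h\in A$ such that $e^{j\theta_0W}h\notin A$ for all $1\le j\le J$. The events $\{e^{j\theta_0W}h\in A_1\}$, $0\le j\le J$, are disjoint. They have equal probability because $e^{\theta W}$ is orthogonal. Hence $\PP(A_1)\le\rho/10$.

Define $A_2$ in the same way with $e^{-j\epsilon_0S}$. The corresponding events are again disjoint, and each has probability at least $\PP(A_2)-\rho/10$. Hence $\PP(A_2)\le\rho/5$.

Next let $D_\theta=F(h)-\ip{x(e^{\theta W}h)}h$, which is nonnegative. Rotation invariance and (G1) give
$$
\E(D_\theta+D_{-\theta})=\E\ip{x(h)}{(2I-e^{\theta W}-e^{-\theta W})h}\le4\theta^2 .
$$
So $\sum_{j=1}^JD_{j\theta_0}/(j\theta_0)$ has mean at most $4J^2\theta_0$. Outside an event of probability $\rho/10$, it is at most $C\theta_0/\rho^3$.

The three exceptional sets have total probability less than $\PP(A)$. We can therefore fix $h\in A$ and numbers $\theta_0\le\theta\le\epsilon_0\le\epsilon\le J\epsilon_0$ such that
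\begin{equation}\label{triple}
\begin{gathered}
h'=e^{\theta W}h\in A,\qquad h''=e^{-\epsilon S}h\in A,\\
D_\theta\le C\theta\theta_0/\rho^3 .
\end{gathered}
\end{equation}

\subsection{Conclusion of the proof}
Write $x'=x(h')$ and $x''=x(h'')$. Put $D'=D_\theta$ and $D''=F(h)-\ip{x''}h\ge0$, and let $v=(h-h'')/\epsilon$. Since $\ip{x''}{h''}=F(h'')\ge\ip{x'}{h''}$, we have
\begin{equation}\label{mono}
\epsilon\ip{x''-x'}{v}\le\ip{x''-x'}{h}=D'-D''.
\end{equation}
Expanding the exponentials around $h''$ and around $h'$ gives
\begin{align*}
v&=Sh''+\tfrac\epsilon2S^2h''+z''\\
&=Sh'-\theta SWh'-\tfrac\epsilon2S^2h'+z'.
\end{align*}
Since $\theta\le\epsilon\le1$, the bounds on $\Lambda(h')$ and $\Lambda(h'')$ give $F(z')+F(z'')\le C\epsilon^2/\rho$. The bound on $\Lambda(h)$ gives
$$
|h'_L-h_L|+|h''_L-h_L|\le C\epsilon\sqrt M/\rho .
$$
By \eqref{good2}, replacing $Rh'$ by $Rh$ in $\ip{x'}{Rh'}$ thus causes an error of at most $C\epsilon\sigma$. The same holds for $\ip{x''}{Rh''}$. Applying \eqref{onA} at $h'$ and at $h''$, we get
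\begin{multline}\label{expand}
\ip{x''-x'}v\ge\theta(c\rho-C\sigma)-\ip{x''-x'}{Rh}\\-C(\epsilon\sigma+\epsilon^2/\rho).
\end{multline}
Now apply \eqref{star} with $f=h$ and $b=\lambda Rh$. Since $\epsilon\le\lambda$, it yields
\begin{equation}\label{kinkuse}
\epsilon\ip{x''-x'}{Rh}\le\epsilon\tau+D'+D''.
\end{equation}
When we combine \eqref{mono}, \eqref{expand} and \eqref{kinkuse}, the term $D''$ cancels:
$$
c\rho\le C\sigma+\frac{2D'}{\epsilon\theta}+\frac{\tau+C\epsilon\sigma+C\epsilon^2/\rho}{\theta}.
$$
By \eqref{triple}, the middle term is at most $Cc_2\rho$, with $C$ independent of $c_2$. We fix $c_2$ so that this term is at most half of the left side. Then $\theta\ge c\rho^6/\sqrt N$ and $\epsilon\le C\rho/\sqrt N$, and we conclude that
$$
\rho^8\le C\big(\rho\sqrt N\,\tau+\sqrt{M\Delta}+N^{-1/2}\big).
$$
Inserting the two values of $\tau$ from Lemma \ref{lem:kink}, and the bound on $\Delta$ in the permutation-invariant case, proves both assertions. \hfill$\square$

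\section{Proof of Theorem \ref{th:upper}}
\label{app:upper}
We use two known tail bounds. First, an $M\times n$ standard Gaussian matrix has norm at most $\sqrt M+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$ \cite{davidson}. Second, let $T_i$ be fixed $n\times n$ matrices, and let $\xi_i$ be independent standard Gaussian variables or independent signs. Then \cite{tropp}
\begin{equation}\label{tropp}
\PP\Big(\Big\|\sum_i\xi_iT_i\Big\|\ge t\Big)\le2ne^{-t^2/(2v)},
\end{equation}
where $v=\max\{\|\sum_i T_iT_i^T\|,\|\sum_i T_i^TT_i\|\}$.

\subsection{A bound for the superfluous taps}
For a sequence $r$, let $r^{(i)}$ be its restriction to $2^i\le k<2^{i+1}$. For $0<\zeta\le1/2$, put
$$
\nu(r)=\sum_{i\ge0}\big(2^{-i}+\zeta2^{-i/2}\big)|r^{(i)}| .
$$

\begin{lemma}\label{lem:tail}
Outside an event of probability at most $C\log^5(L+2)/(M\zeta^2)$, every $r$ supported on $[1,2L]$ and every finitely supported $g$ satisfy
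$$
|\ip rg|\le\frac{C\nu(r)}{\sqrt M}\sum_j|(Bg)_j| .
$$
\end{lemma}
\begin{proof}
We may assume $M^{-1/2}\le\zeta$, since otherwise the probability bound is trivial. View $B$ as a bounded operator on square-summable sequences. Let $\Omega$ be diagonal with entries $\omega_k=\min(k,L+1)$, and define $H$ by
$$
B^TB=M\Omega^{1/2}(I+H)\Omega^{1/2}.
$$
The entry $H_{kl}$ vanishes for $|k-l|>L$, and it depends only on $k-l$ when $k,l\ge L+1$. So $H$ is block tridiagonal with blocks of size $L+1$, and each of its nonzero blocks already occurs in its leading submatrix $H'$ of size $n=3(L+1)$. Hence $\|H\|\le3\|H'\|$.

We have $I+H'=M^{-1}\sum_{m=1}^MY_m^TY_m$, with one independent matrix $Y_m$ for each antenna. Each $Y_m$ is a Gaussian series $\sum_{i=0}^L\xi_iT_i$, where the $n\times n$ matrix $T_i$ has the entries $\omega_{j+i}^{-1/2}$ in the positions $(j,j+i)$. Direct summation gives
$$
\sum_iT_i^TT_i=I,\qquad\Big\|\sum_iT_iT_i^T\Big\|\le1+\log(L+1).
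$$
Thus $\E Y_m^TY_m=I$, and \eqref{tropp} gives $\E\|Y_m\|^4\le C\log^4(L+2)$. Symmetrize the sum over $m$ with random signs and apply \eqref{tropp} conditionally on the $Y_m$. This gives
$$
\E\|H'\|^2\le\frac{C\log(L+2)}{M}\,\E\|Y_1\|^4\le\frac{C\log^5(L+2)}{M}.
$$
So $\|H\|\le\zeta$ with the required probability. Outside a further event of probability $Ce^{-M/2}$, the matrix of taps $[h_L,h_{L-1},\dots,h_{L+1-2^{i+1}}]$ has norm at most $C(\sqrt M+2^{i/2})$ for all $i\ge0$.

Let $d=B(B^TB)^{-1}r$. Then $\ip rg=\ip d{Bg}$, so it suffices to bound $\sup_j|d_j|$. We have
$$
d=\frac1MB\Omega^{-1}r-\frac1MB\Omega^{-1/2}(I+H)^{-1}H\Omega^{-1/2}r .
$$
On the support of $r$, we have $\omega_k\ge k/2$. Since $\|B\Omega^{-1/2}\|\le\sqrt{3M/2}$, the second term has Euclidean norm at most
$$
3\zeta M^{-1/2}|\Omega^{-1/2}r|\le CM^{-1/2}\nu(r).
$$
Tap $j$ of the first term is $M^{-1}\sum_{k\ge j}r_k\omega_k^{-1}h_{L+j-k}$. Splitting the sum into dyadic blocks bounds its norm by
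$$
\frac CM\sum_i2^{-i}(\sqrt M+2^{i/2})|r^{(i)}|\le CM^{-1/2}\nu(r). \qedhere
$$
\end{proof}

\subsection{Proof of part (i)}
We verify the conditions of Lemma \ref{lem:suff}. We may assume that $K^2/M$ is smaller than any fixed absolute constant, since the claim is otherwise trivial.

Let $\mathcal E$ be the event that $|h_l|\ge\sqrt M/2$ for $0\le l\le L$ and that every matrix of $K$ consecutive taps has norm at most $2\sqrt M$. It fails with probability at most $CK^3e^{-cM}\le CK^2/M$.

\emph{Condition (a).} We have $Q_L(h)=K|h_L|$ and $Q_l(h)=0$ for $l>L$. If $l<0$, then $h_l=0$, and on $\mathcal E$,
$$
Q_l(h)^2\le\frac{K^2}{16}\cdot4M\le K^2|h_L|^2 .
$$
It remains to treat $l=L-j$ with $1\le j\le L$. Put $t=\min(j,K)$ and $T=[h_{l+1},\dots,h_{l+t}]$. Every $X\in\mathcal X_K$ satisfies $|X_{0k}|\le K\sqrt{X_{kk}}$. On $\mathcal E$, the Cauchy--Schwarz inequality therefore gives
$$
Q_l(h)^2\le K^2|h_l|^2+\frac{K|h_l|\sqrt{Kt}}{2}\,|T^Tu_l|+\frac{KtM}{4}.
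$$
Using $\sqrt{a^2+b}\le a+b/(2a)$, we get
$$
Q_l(h)\le K|h_L|+\psi_j+\frac{j\sqrt M}{4},
$$
where
$$
\psi_j=K\big||h_l|-|h_L|\big|+\frac{\sqrt{Kt}}4|T^Tu_l| .
$$
The variance of $|h_l|$ is at most one, and $T^Tu_l$ is standard Gaussian in $\R^t$. Hence $\E\psi_j^2\le C(K^2+Kt^2)$. The probability that $\psi_j>j\sqrt M/4$ for some $j$ is then at most
$$
\frac CM\sum_{j\ge1}\frac{K^2+K\min(j,K)^2}{j^2}\le\frac{CK^2}{M}.
$$
Outside this event, on $\mathcal E$, we have
$$
Q_l(h)\le K|h_L|+\frac{j\sqrt M}{2}\le Q_L(h)+\sum_{k=l+1}^L|h_k|,
$$
which is (a).

\emph{Condition (b).} Define $\tilde q_k$ as in \eqref{q}, but keep the term of index $l$ only if $\|[h_{l-1},\dots,h_{l-K}]\|\le2\sqrt M$. Then $\tilde q=q$ on $\mathcal E$. The vector $u_l$ is uniform on the sphere and independent of the earlier taps, and $\E e^{\ip{u_l}z}\le e^{|z|^2/(2M)}$ for fixed $z$. Conditioning successively on the earlier taps gives, for $y\in\R^K$,
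$$
\E\exp\Big(\sum_{k=1}^Ky_k\tilde q_k\Big)\le e^{s^2|y|^2/2},\qquad s^2=4\sum_lw_l^2\le52K^3 .
$$
Integrate this inequality against a Gaussian vector $y$ whose first $j$ coordinates are independent with variance $1/(2s^2)$, the others being zero. We obtain
$$
\E\exp\Big(\frac1{4s^2}\sum_{k=1}^j\tilde q_k^2\Big)\le2^{j/2}.
$$
Thus $\sum_{k\le j}\tilde q_k^2\le MKj/64$ for all $j\le K$, except with probability
$$
\sum_{j\ge1}2^{j/2}e^{-cMj/K^2}\le CK^2/M .
$$
Since $|h_L|^2\ge M/4$ on $\mathcal E$, condition (b) follows.

\emph{Condition (c).} Let $\chi$ be the indicator of (b). The terms in \eqref{q} are martingale differences in $l$, so $\E q_k^2\le\sum_lw_l^2\le13K^3$. The sum in \eqref{r} has at most $t=\min(k,K)$ terms. Each factor $\ip{u_L}{h_{L+j-k}}$ in it is standard Gaussian or zero, and the squares of the coefficients $\beta_j$ add up to at most $Kt/16$ when $\chi=1$. The Cauchy--Schwarz inequality gives
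$$
\E[\chi r_k^2]\le CK\min(k,K)^2 .
$$
Take $\zeta=K^{-3/4}/2$. By Minkowski's inequality and $L\le K^3$,
\begin{align*}
\big(\E[\chi\,\nu(r)^2]\big)^{1/2}&\le C\sqrt K\sum_{2^i\le2L}(2^{-i/2}+\zeta)\min(2^i,K)\\
&\le C\big(K+K^{3/4}\log(2K)\big)\le CK .
\end{align*}
For this $\zeta$, the exceptional event in Lemma \ref{lem:tail} has probability at most $CK^{3/2}\log^5(K^3+2)/M\le CK^2/M$. That lemma and Chebyshev's inequality show that the event on which (b) holds and (c) fails has probability at most $CK^2/M$. Lemma \ref{lem:suff} now proves part (i).

\subsection{Proof of part (ii)}
Let $F(f)=\sum_k|f_k|$, and define $q$ by \eqref{q} with all $w_l=1$. For $f=h+\sum_kg_kZ^kh$, we have
$$
F(f)-F(h)\ge\ip qg+\sum_j|(Bg)_j|,
$$
and $\E q_k^2\le L$. With $\zeta=1/(2\log(L+2))$, Minkowski's inequality gives $\E\nu(q)^2\le CL$. By Lemma \ref{lem:tail} and Chebyshev's inequality, $|\ip qg|\le\frac12\sum_j|(Bg)_j|$ for all $g$, except with probability
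$$
C\,\frac{L+\log^7(L+2)}{M}\le\frac{CL}{M}.
$$
Since $B$ is injective, $g=0$ is then the unique minimizer. \hfill$\square$

\begin{thebibliography}{10}
\bibitem{moulines} E. Moulines, P. Duhamel, J.-F. Cardoso, and S. Mayrargue, ``Subspace methods for the blind identification of multichannel FIR filters,'' \emph{IEEE Trans. Signal Process.}, vol.~43, no.~2, 1995.

\bibitem{karim} K. Abed-Meraim, J.-F. Cardoso, A. Gorokhov, P. Loubaton, and E. Moulines, ``On subspace methods for blind identification of single-input multiple-output FIR systems,'' \emph{IEEE Trans. Signal Process.}, vol.~45, no.~1, 1997.

\bibitem{bey} A. A\"{\i}ssa-El-Bey and K. Abed-Meraim, ``Blind SIMO channel identification using a sparsity criterion,'' in \emph{Proc. IEEE SPAWC}, 2008.

\bibitem{ayadi} J. Ayadi, L. Deneire, and D. T. M. Slock, ``Channel-based blind multichannel identification without order overestimation problems,'' in \emph{Proc. Int. Conf. Digital Signal Processing}, 1997.

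\bibitem{kammoun} A. Kammoun, ``Robust blind methods using $\ell_p$ quasi-norms,'' arXiv:1303.2725, 2013.

\bibitem{celentano} M. Celentano and A. Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' arXiv:1903.10603, 2019.

\bibitem{traonmilin} Y. Traonmilin, R. Gribonval, and S. Vaiter, ``A theory of optimal convex regularization for low-dimensional recovery,'' arXiv:2112.03540, 2021.

\bibitem{latala} R. Lata{\l}a, ``On the equivalence between geometric and arithmetic means for log-concave measures,'' in \emph{Convex Geometric Analysis}, MSRI Publications, vol.~34, 1998.

\bibitem{davidson} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
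\end{thebibliography}

\end{document}
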